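\documentclass[11pt,reqno]{amsart}
\usepackage{mathtools, amsfonts, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\F}{{\scriptscriptstyle\mathsf{F}}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Prob}{\mathbb{P}}
\let\O\undefined
\DeclareMathOperator{\O}{O}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Flag}{Flag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{A simpler convergence proof for flag optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Lai, Lim, and Ye that randomized coordinate minimization for the separation of subspaces has, with probability one, only stationary cluster points. The proof rests on the fact that a nonincreasing sequence crosses a given level at most once. It needs no gradient inequality, no solution of the sub-problems, and no computation of an expected decrease, and it applies to every differentiable function on a flag manifold.
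\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
Fix $d \ge 1$ and positive integers $m_1,\dots,m_{d+1}$ with sum $n$, and put $n_k \coloneqq m_1+\dots+m_k$. Taking successive orthogonal complements identifies the flag manifold $\Flag(n_1,\dots,n_d;n)$ with
\[
\mathcal{M} \coloneqq \bigl\{ \W = (\W_1,\dots,\W_{d+1}) : \W_j \in \Gr(m_j,n),\ \W_j \perp \W_l \text{ for } j \ne l \bigr\},
\]
where $\Gr(m,n)$ is the set of $m$-dimensional subspaces of $\mathbb{R}^n$. Given $\U_j \in \Gr(m_j,n)$, the \emph{separation problem} asks for a minimizer on $\mathcal{M}$ of
\begin{equation}\label{eq:F}
F(\W) \coloneqq \sum_{j=1}^{d+1} \lVert \tau(\U_j) - \tau(\W_j) \rVert_\F^2 .
\end{equation}
Here $\tau(\U) \coloneqq 2P_{\U} - I_n$ and $P_{\U}$ is the orthogonal projection onto $\U$.

Lai, Lim, and Ye \cite{LLY} treat this problem by minimizing exactly over two of the subspaces at a time. Their main theorem \cite[Theorem~6.3]{LLY} says that if the two subspaces are drawn uniformly at random, then almost surely all cluster points of the iterates are stationary. We prove it as Theorem~\ref{thm:main}, with any differentiable function in place of $F$.

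The original proof measures how much the objective decreases on average in one step. So does the shortest argument we know of in the literature, given by Dallakyan and Pourahmadi \cite[Appendix~A.4]{DP} for plane rotations. We ask only whether a step crosses a fixed level $r$. The points from which a given pair of subspaces takes the objective from above $r$ to below $r$ form an open set. A visit to this set is the last one if that pair is drawn, so almost surely there are finitely many visits. Countably many such sets cover all nonstationary points, and the theorem follows.

Sections~\ref{sec:prelim} and \ref{sec:proof} contain the whole proof and use no result of \cite{LLY}. Section~\ref{sec:compare} compares it with earlier work.

\section{Preliminaries}\label{sec:prelim}
\subsection{flags and orthogonal matrices}
Divide the indices $1,\dots,n$ into consecutive blocks of sizes $m_1,\dots,m_{d+1}$, and write $V = [V_1,\dots,V_{d+1}] \in \O(n)$ accordingly. The map
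\[
\pi : \O(n) \to \mathcal{M}, \qquad \pi(V) \coloneqq (\im V_1,\dots,\im V_{d+1}),
\]
is the quotient map of the homogeneous space $\mathcal{M} \simeq \O(n)/(\O(m_1)\times\dots\times\O(m_{d+1}))$. Thus $\pi$ is a surjective submersion, and a subset of $\mathcal{M}$ is open exactly when its preimage is open \cite[Theorem~21.17]{Lee}. The function $F$ is smooth because $F\circ\pi$ is a polynomial in $V$. A point is \emph{stationary} for a function if the differential of the function vanishes there.

\subsection{coordinate minimization}
By a \emph{pair} we mean $p = (s,t)$ with $1 \le s < t \le d+1$. There are $N \coloneqq d(d+1)/2$ pairs. The feasible set of the sub-problem for $p$ at $\W$ is
\[
\mathcal{M}_p(\W) \coloneqq \{ \X \in \mathcal{M} : \X_j = \W_j \text{ for } j \ne s,t \},
\]
a copy of $\Gr(m_s,m_s+m_t)$ containing $\W$. Let $\O_p$ be the group of orthogonal matrices that fix every standard basis vector $e_a$ with $a$ outside blocks $s$ and $t$. Then
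\begin{equation}\label{eq:feasible}
\mathcal{M}_p(\pi(V)) = \{ \pi(VR) : R \in \O_p \}.
\end{equation}
Indeed, the left side consists of the flags $\pi(V')$ with $V'_j = V_j$ for $j \ne s,t$, and this condition says that $V^\tp V' \in \O_p$. The randomized form of \cite[Algorithm~1]{LLY} is as follows.

\begin{algorithm}[H]
\caption{Randomized coordinate minimization}\label{alg}
\begin{algorithmic}[1]
\Require a differentiable function $f : \mathcal{M} \to \mathbb{R}$ and a point $\W^{(0)} \in \mathcal{M}$
\For{$i = 0,1,2,\dots$}
\State draw a pair $p_i$ uniformly, independently of $\W^{(0)},\dots,\W^{(i)}$
\State let $\W^{(i+1)}$ be a minimizer of $f$ on $\mathcal{M}_{p_i}(\W^{(i)})$
\EndFor
\end{algorithmic}
\end{algorithm}

Ties between minimizers may be broken in any measurable way. Since the current point is always feasible, the sequence $f(\W^{(i)})$ is nonincreasing.

\subsection{the Borel--Cantelli lemma}
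We need one fact from probability \cite[Theorem~2.3.1]{Durrett}: if events $A_0,A_1,\dots$ satisfy $\sum_i \Prob(A_i) < \infty$, then almost surely only finitely many of them occur.

\section{Convergence of the coordinate minimization method}\label{sec:proof}
Let $f : \mathcal{M} \to \mathbb{R}$ be differentiable. For a pair $p$ and a real number $r$, we set
\[
E_{p,r} \coloneqq \{ \W \in \mathcal{M} : f(\X) < r < f(\W) \text{ for some } \X \in \mathcal{M}_p(\W) \}.
\]

\begin{lemma}[open cover]\label{lem:cover}
Each $E_{p,r}$ is open, and every nonstationary point of $f$ lies in some $E_{p,r}$ with $r$ rational.
\end{lemma}
\begin{proof}
Put $g \coloneqq f\circ\pi$. By \eqref{eq:feasible}, $\pi^{-1}(E_{p,r})$ is the union over $R \in \O_p$ of the open sets $\{V : g(VR) < r < g(V)\}$. Hence $E_{p,r}$ is open.

Suppose $\pi(V)$ is not stationary. As $\pi$ is a submersion, the differential of $g$ does not vanish on the tangent space $V\mathfrak{so}(n)$. It is therefore nonzero on $VH$ for some $H = e_ae_b^\tp - e_be_a^\tp$, and so $g(V\exp(\theta H)) < g(V)$ for some $\theta$. Choose a rational $r$ strictly between these two values, and a pair $p$ whose blocks together contain $a$ and $b$. Then $\exp(\theta H) \in \O_p$, so $\pi(V) \in E_{p,r}$.
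\end{proof}

\begin{theorem}[convergence]\label{thm:main}
Apply Algorithm~\ref{alg} to any differentiable $f$, for instance to the function $F$ in \eqref{eq:F}. The iterates have a cluster point, and almost surely all of their cluster points are stationary.
\end{theorem}
\begin{proof}
A cluster point exists since $\mathcal{M} = \pi(\O(n))$ is compact. Fix $p$ and $r$, and consider the events
\[
B_i \coloneqq \{ \W^{(i)} \in E_{p,r} \text{ and } p_i = p \}.
\]
If $B_i$ occurs, then $f(\W^{(k)}) \le f(\W^{(i+1)}) < r$ for all $k > i$, so no later iterate lies in $E_{p,r}$. The events $B_i$ are thus pairwise disjoint. Since $p_i$ is uniform and independent of $\W^{(i)}$, we obtain
\begin{equation}\label{eq:visits}
\sum_{i=0}^\infty \Prob(\W^{(i)} \in E_{p,r}) = N \sum_{i=0}^\infty \Prob(B_i) \le N .
\end{equation}
By the Borel--Cantelli lemma, almost surely the open set $E_{p,r}$ is visited only finitely often, and then it contains no cluster point. Almost surely this holds for all the countably many $(p,r)$ with $r$ rational at once. By Lemma~\ref{lem:cover}, every cluster point is then stationary.
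\end{proof}

We remark that the sets $E_{p,r}$ with $r$ rational cover every point that some sub-problem improves. The same proof therefore shows, for $f$ merely continuous, that almost surely each cluster point $\W$ minimizes $f$ on $\mathcal{M}_p(\W)$ for every $p$.

\section{The comparison with earlier proofs}\label{sec:compare}
\subsection{proofs by expected decrease}
The earlier proofs work with the decrease
\[
\Delta_p(\W) \coloneqq f(\W) - \min_{\X \in \mathcal{M}_p(\W)} f(\X).
\]
In \cite[Lemma~6.1 and Proposition~6.2]{LLY}, the sub-problem for $F$ is reduced to a linear problem on a Grassmannian and solved by an eigendecomposition. A second, quadratic, problem on the Grassmannian is then solved in order to bound $\Delta_p$ below by a multiple of the squared norm of a block of the gradient. The theorem follows by summing expected decreases. Shalit and Chechik \cite{SC} had earlier analyzed random plane rotations on $\O(n)$, obtaining a rate under a Lipschitz condition on the directional derivatives.

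Dallakyan and Pourahmadi \cite[Remark~2.3 and Appendix~A.4]{DP} avoid gradient inequalities and conclude that cluster points are coordinatewise minimizers. They treat an $L^p$ objective on the orthogonal group, but their argument carries over to flags. It has four steps:
\begin{enumerate}
\item prove by compactness that $D \coloneqq \sum_p \Delta_p$ is continuous;
\item compute the conditional expectation of the next objective value in terms of $D$;
\item telescope, and use a lower bound on the objective to bound $\sum_i \mathbb{E}\, D(\W^{(i)})$;
\item deduce that almost surely $D(\W^{(i)}) \to 0$, so that $D$ vanishes at cluster points.
\end{enumerate}
To reach stationarity one must add the first-order argument in Lemma~\ref{lem:cover}.

Our proof shares that first-order argument, and the Borel--Cantelli lemma with a countable union takes the place of step (4). The saving is in steps (1)--(3). Continuity of an optimal value is replaced by openness of a union of open sets, and steps (2) and (3) are replaced by the disjointness in \eqref{eq:visits}. The function $D$ never appears, and values of $f$ are only compared, never subtracted or averaged. Compactness is needed only for minimizers and cluster points to exist.

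\subsection{sources of the ideas}
Bounding the number of visits to a set through the disjoint events that a visit is the last one is a classical device for transient Markov chains. That a monotone random search never returns above a level it has passed underlies the convergence theorem of Solis and Wets \cite{SW} and the fitness-level method \cite{Wegener}, both of which concern global optima. Chen, Li, and Lu \cite[Section~4]{CLL} attach a neighborhood and a good coordinate to noncritical points in their study of coordinate gradient descent with bounded Hessian. Baraldi et al.\ \cite[Section~6]{BMMS} also exclude nonstationary cluster points directly, in integer optimal control. The use of plane rotations as coordinates follows \cite{SC}. Our contribution is the choice of the sets $E_{p,r}$, which makes it unnecessary to bound the size of a decrease.

\subsection{the role of randomness}
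One might hope to simplify further by using only that every pair occurs infinitely often. An example with $d = 2$ shows that this is not enough. It adapts the observation of Forsythe and Henrici \cite{FH} that quarter turns can stall the cyclic Jacobi method.

Let $m_1 = m_2 = m_3 = 1$ and let $\U_j$ be spanned by $u_j$, where
\[
u_1 = u_2 = (e_1+e_3)/\sqrt{2}, \qquad u_3 = (e_1-e_3)/\sqrt{2}.
\]
At the flag with orthonormal basis $(v_1,v_2,v_3)$ we have $F = 24 - 8\sum_j (u_j^\tp v_j)^2$. If $v_s, v_t$ span the same plane as $e_2, e_k$ with $k \in \{1,3\}$, then
\[
(u_s^\tp v_s)^2 + (u_t^\tp v_t)^2 = \tfrac12 (e_k^\tp v_s)^2 + \tfrac12 (e_k^\tp v_t)^2 = \tfrac12 .
\]
In that case $F$ is constant on the feasible set for $(s,t)$, and exchanging $v_s$ with $v_t$ solves the sub-problem. Hence
\[
(e_1,e_2,e_3) \xrightarrow{(1,2)} (e_2,e_1,e_3) \xrightarrow{(1,3)} (e_3,e_1,e_2) \xrightarrow{(2,3)} (e_3,e_2,e_1)
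\]
is a sweep of exact minimizations, and a second such sweep returns to $(e_1,e_2,e_3)$. This flag is therefore a cluster point of a cyclic run. It is not stationary, because $F = 16 - 8\sin 2\theta$ along the curve $(e_1\cos\theta + e_3\sin\theta,\ e_2,\ e_3\cos\theta - e_1\sin\theta)$.

\appendix
\section{Summability of the gradients}
The proof in \cite{LLY} shows along the way that the squared gradient norms have a finite expected sum. This is not part of the statement of the theorem and is not used above. For completeness, we recover it by integrating over the level $r$. We take $f = F$ and give $\mathcal{M}$ the metric induced from the Frobenius inner product by $\W \mapsto (\tau(\W_1),\dots,\tau(\W_{d+1}))$.

\begin{proposition}[summability]
The iterates of Algorithm~\ref{alg} for $F$ satisfy
\[
\mathbb{E} \sum_{i=0}^\infty \lVert \nabla F(\W^{(i)}) \rVert^2 \le 4N \bigl( F(\W^{(0)}) - \min F \bigr).
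\]
\end{proposition}
\begin{proof}
For fixed $r$, the events $\{\W^{(i)} \in E_{p,r},\ p_i = p\}$ are disjoint as both $i$ and $p$ vary, since the level $r$ is crossed at most once. As in \eqref{eq:visits}, we get $\sum_{i,p} \Prob(\W^{(i)} \in E_{p,r}) \le N$. This sum vanishes unless $\min F < r < F(\W^{(0)})$. The set of $r$ with $\W \in E_{p,r}$ is an interval of length $\Delta_p(\W)$, so Tonelli's theorem gives
\[
\mathbb{E} \sum_{i,p} \Delta_p(\W^{(i)}) \le N \bigl( F(\W^{(0)}) - \min F \bigr).
\]

It remains to show that $\lVert \nabla F \rVert^2 \le 4\sum_p \Delta_p$. Writing $P_j \coloneqq P_{\U_j}$, we have
\begin{equation}\label{eq:columns}
F(\pi(V)) = 8n - 8\sum_{j=1}^{d+1} \tr(V_j^\tp P_j V_j).
\end{equation}
Let $p = (s,t)$ and $C \coloneqq P_s - P_t$. Take a column $v$ of $V_s$ and a column $w$ of $V_t$, and replace them by $v\cos\theta + w\sin\theta$ and $w\cos\theta - v\sin\theta$. By \eqref{eq:columns}, this decreases $F$ by
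\begin{equation}\label{eq:rotation}
8(\alpha\cos 2\theta + \beta\sin 2\theta - \alpha), \qquad \alpha \coloneqq \tfrac12 (v^\tp C v - w^\tp C w), \quad \beta \coloneqq v^\tp C w .
\end{equation}
The velocity of this curve at $\theta = 0$ has components $\pm 2(vw^\tp + wv^\tp)$ in positions $s,t$ and zero elsewhere. As $p,v,w$ vary, these velocities form an orthogonal basis of the tangent space, each of norm $4$. The derivative of \eqref{eq:rotation} at $0$ is $16\beta$, and hence
\[
\lVert \nabla F \rVert^2 = \sum_{s<t} 16 \lVert V_s^\tp (P_s - P_t) V_t \rVert_\F^2 .
\]

The maximum of \eqref{eq:rotation} is $\delta \coloneqq 8(\rho - \alpha)$, where $\rho \coloneqq \sqrt{\alpha^2+\beta^2}$. The number $2\rho$ is the gap between the two eigenvalues of $[v,w]^\tp C [v,w]$, both of which lie in $[-1,1]$. So $\lvert\alpha\rvert \le \rho \le 1$ and
\[
16\beta^2 = 16(\rho+\alpha)(\rho-\alpha) \le 4\delta .
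\]
For a given $p$, use the singular value decomposition to choose the bases $V_s,V_t$ so that $V_s^\tp C V_t$ is rectangular diagonal; this does not change its norm. Its diagonal entries correspond to disjoint pairs of columns. By \eqref{eq:columns}, the decreases obtained by rotating these pairs add up, and their sum is at most $\Delta_p$. Thus $16\lVert V_s^\tp C V_t \rVert_\F^2 \le 4\Delta_p$, and summing over $p$ completes the proof.
\end{proof}

\end{document}
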